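# AN EXPONENTIAL GAP BETWEEN CO-PROPOSITIONS AND EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Jeroslow's co-proposition construction assigns a polyhedron to every and/or formula in linear inequalities, by nesting intersections and convex hulls. A short formula always gives a small extended formulation. We show that the converse fails.

For any constants $1\le c<c'$ there is $\delta>0$ such that, for all large $n$, some polytope in $\mathbb R^n$ has an extended formulation with at most $n^{c'}$ inequalities, although every formula that describes it with at most $n^c$ auxiliary variables has length at least $2^{n^\delta}$. The atoms may have arbitrary real coefficients, and a repeated subformula is counted each time it occurs. The same bound holds for the size of extended formulations of treewidth at most $n^c$. For formulas without auxiliary variables, a bound of this type holds for a fixed level of the Sherali–Adams hierarchy of the Boolean quadric polytope.

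**Key Words:**

1. Co-propositions
2. Disjunctive methods
3. Extended formulations
4. Treewidth

---

Jeroslow [14] obtains all valid inequalities of a bounded complementarity system from a single logical formula, whose co-proposition describes the convex hull of the solutions. That formula is exponentially long, and he notes that other formulas would also serve. We ask when a polytope has a short one. A small extended formulation is necessary, so the known lower bounds on extended formulations, such as [8], apply. Is it also sufficient? We show that it is not, even when the extended formulation has nearly linear size (Theorem 7 below). The proof goes through a characterization of formula length by slack matrices (Theorem 1), analogous to that of Yannakakis [19].

The passage from formulas to extended formulations rests on Balas' description of a union of polyhedra [1], and was exploited in [7], [11]. Conforti, Di Summa and Faenza [5] proved that a polynomial-size formulation of a single union can require linearly many auxiliary variables. Lower bounds for constructions from unions and Minkowski sums, without intersections, are studied in [12]. Formulations of small treewidth are constructed in [15], and [6] bounds from below the size of all formulations of certain sets of given treewidth. We know of no earlier superpolynomial lower bound, either for co-propositions or for formulations of treewidth as large as the dimension, on a polytope that has a small extended formulation. The one non-elementary result that we use is the hypercontractive inequality, which is stated where it is needed.

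## Section 1. Motivation and Some Preliminary Results

A *proposition* in the variables $x=(x_1,\dots,x_r)$ is built from atoms $\alpha\cdot x\ge\alpha_0$ by the binary connectives $\wedge$ and $\vee$. Its *length* is the number of occurrences of atoms. Define polyhedral cones in $\mathbb R^{r+1}$ by

$$
\begin{aligned}
C(\alpha\cdot x\ge\alpha_0)&=\{(x_0,x)\mid x_0\ge0,\ \alpha\cdot x\ge\alpha_0x_0\},\\
C(\mathcal A\wedge\mathcal B)&=C(\mathcal A)\cap C(\mathcal B),\\
C(\mathcal A\vee\mathcal B)&=C(\mathcal A)+C(\mathcal B),
\end{aligned}\tag{1}
$$

and put $\mathrm{cp}(\mathcal A)=\{x\mid(1,x)\in C(\mathcal A)\}$.

The cone $C(\mathcal A)$ is the polar of Jeroslow's cone of cuts, in the version for unrestricted variables [14, Remark 1]. His version for $x\ge0$ results from conjoining $x\ge 0$ to each atom, which multiplies the length by $r+1$. One may also read $\wedge$ as intersection and $\vee$ as the closed convex hull of the union. For a non-empty polyhedron this reading gives no shorter formulas, since it agrees with cp once empty disjuncts are deleted [14, Theorem 2].

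We say that $\mathcal A$ *describes* $P\subseteq\mathbb R^n$ if $P$ is the projection of $\mathrm{cp}(\mathcal A)$ on the first $n$ coordinates. The other variables are *auxiliary*. An *extended formulation* of $P$ is a system of linear inequalities that describes $P$, and its *size* is the number of inequalities. Its *treewidth* is that of the graph which joins two auxiliary variables when they occur in the same inequality. By (1), a proposition of length $s$ gives an extended formulation of size $O(rs)$.

Let $\alpha^a\cdot x\ge\alpha^a_0$ be finitely many valid inequalities for $P$, and let $x^b$ be finitely many points of $P$. We call $S(a,b)=\alpha^a\cdot x^b-\alpha^a_0$ a *slack matrix* of $P$. A *splitting* of $S$ is a rooted binary tree with a non-negative matrix at each node, such that:

- the root carries $S$;
- each inner node carries the sum of the matrices of its children;
- each leaf carries a matrix of rank at most one.

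The *width* of the splitting is the largest rank of any of its matrices.

**Theorem 1:** Let $S$ be a slack matrix of a non-empty polyhedron $P\subseteq\mathbb R^n$.

1) If a proposition of length $s$ in $r$ variables describes $P$, then $S$ has a splitting of width at most $r+1$ with at most $2s$ leaves.

2) If $P$ has an extended formulation of size $s$ and treewidth $k$, then $S$ has a splitting of width at most $n+k+2$ with at most $s+1$ leaves.

3) Suppose that $P$ is a full-dimensional polytope and $S$ is its facet-vertex slack matrix. If $S$ has a splitting of width $\rho$ with $s$ leaves, then a proposition of length $O(\rho s)$ in $2\rho$ variables describes $P$.

**Proof:** 1) We attach to each subformula $\mathcal B$ vectors $X^b\in C(\mathcal B)$ and linear forms $H^a$ that are non-negative on $C(\mathcal B)$. For the whole formula, $X^b$ is a lift of $(1,x^b)$ and $H^a$ is $\alpha^a\cdot x-\alpha^a_0x_0$. This form is non-negative at the points of the cone with $x_0>0$, and those points are dense in the cone.

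At a disjunction, keep each $H^a$ and write each $X^b$ as a sum of vectors from the two cones. At a conjunction, keep each $X^b$ and write each $H^a$ as a sum of two forms, one non-negative on each cone; this is possible by Farkas' Lemma. The matrices $H^a(X^b)$ are non-negative, have rank at most $r+1$, and add as required. At an atom, each $H^a$ is a non-negative combination of the two forms in (1), so the matrix splits into two leaves.

2) Adjoin the inequality $0\ge-1$, and lift each $x^b$ to a solution of the system. By Farkas' Lemma, each $\alpha^a\cdot x-\alpha_0^a$ is a non-negative combination of the slacks of the system. This writes $S$ as a sum of non-negative matrices of rank at most one, one for each inequality.

Take a rooted tree decomposition, and attach each inequality as a leaf to a bag that contains its auxiliary variables. Make the tree binary by copying bags, and discard branches without inequalities. Give each node the sum of the matrices below it. An auxiliary variable outside the bag of a node occurs either only below that node or nowhere below it. In both cases its coefficient in the partial combination is zero. So the rows of the node's matrix are affine functions of at most $n+k+1$ coordinates.

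3) Let $V_\nu$ be the column space of the matrix at node $\nu$. At a leaf, let $K_\nu$ be the cone generated by the columns, which is a ray or $\{0\}$. At a node with children $\nu',\nu''$, put $K_\nu=(K_{\nu'}+K_{\nu''})\cap V_\nu$. By induction, $K_\nu$ consists of non-negative vectors and contains the columns at $\nu$.

We claim that, for every injective linear map $\iota:V_\nu\to\mathbb R^{2\rho}$, the cone $\iota(K_\nu)$ is the cp of a proposition with homogeneous atoms, having $O(\rho)$ atoms for each node of the subtree. This is clear at a leaf. At an inner node, extend $\iota$ injectively to $V_{\nu'}+V_{\nu''}$, which has dimension at most $2\rho$. Form the disjunction of the propositions for the children, and conjoin the equations of $\iota(V_\nu)$.

At the root, $V_\nu$ is the image of the injective map $(x_0,x)\mapsto(\alpha^a\cdot x-\alpha_0^ax_0)_a$. Its non-negative vectors form the image of the cone generated by $\{1\}\times P$, so this image is $K_\nu$. Let $\iota$ invert the map, regard $x_0$ as an auxiliary variable, and conjoin $x_0=1$.

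Q.E.D.

We therefore seek a matrix of low rank which is a short sum of non-negative matrices of rank one, but only through partial sums of high rank. We first construct an analogue for functions, with degree in the place of rank.

Fix an integer $D\ge3$. Throughout, $L$ is sufficiently large in terms of $D$, and

$$N=L^2,\qquad B=N^{3D}.\tag{2}$$

Take the grid on $\{1,\dots,L\}^2$, with arcs directed towards increasing coordinates and with origin $o=(1,1)$. Given zero-one values $\sigma$ on the arcs at a vertex $v$, let $\sigma_1,\sigma_2$ be the entering values and $\sigma_3,\sigma_4$ the leaving values. Missing arcs have value $0$, except that $(\sigma_1,\sigma_2)=(1,0)$ at $o$. The *imbalance* $d_v(\sigma)=\sigma_3+\sigma_4-\sigma_1-\sigma_2$ is an integer in $[-2,2]$. It vanishes exactly when

$$F_v(\sigma)=(\sigma_1+\sigma_2+\sigma_3+\sigma_4,\ \sigma_1\sigma_2+\sigma_3\sigma_4)$$

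vanishes in $\mathbb F_2^2$. For any values on the arcs of the grid, the imbalances sum to $-1$.

We conceal this contradiction by writing each arc value as a sum of $D$ *shares* modulo 2. The device is taken from secure computation [9], [13]; variables are hidden from low-degree reasoning in a related way in [2]. Since $F_v$ is quadratic, there are maps $F_{v,ij}$ with

$$F_v(u_1+\dots+u_D)=\sum_{i<j}F_{v,ij}(u_i,u_j).\tag{3}$$

A *site* is a pair $(v,i)$ with $1\le i\le D$, and $i$ is its *layer*. A *letter* at $(v,i)$ consists of a share $u_{v,i}(e)\in\mathbb F_2$ for each arc $e$ at $v$, together with *masks* $z_{v,ij}\in\mathbb F_2^2$, $j\ne i$, such that $\sum_{j\neq i}z_{v,ij}=0$. The letters at a site form a vector space over $\mathbb F_2$ with at most $4^D$ elements. An *assignment* $y$ gives a letter to each site. We subject it to the following *tests*, each of which involves two sites:

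$$z_{v,ij}+z_{v,ji}=F_{v,ij}(u_{v,i},u_{v,j})\qquad\text{for each $v$ and } i<j,\tag{4}$$

$$u_{v,i}(e)=u_{v',i}(e)\qquad\text{for each arc $e=(v,v')$ and each } i.\tag{5}$$

Let $x_\tau(y)$ be $1$ if $y$ fails the test $\tau$, and $0$ otherwise. Put

$$f(y)=2\sum_\tau x_\tau(y)-1.\tag{6}$$

**Lemma 2:** The function $f$ is a sum of non-negative functions, each depending on at most $D+1$ sites.

**Proof:** For an arc $e=(v,v')$ and $0\le i\le D$, let $\sigma_{e,i}\in\{0,1\}$ be the residue of $\sum_{j\le i}u_{v',j}(e)+\sum_{j>i}u_{v,j}(e)$. It depends on $D$ sites. Let $\sigma^v$ consist of the values $\sigma_{e,0}$ on the arcs leaving $v$ and the values $\sigma_{e,D}$ on the arcs entering $v$. It depends only on the sites of $v$.

If all the tests (4) at $v$ are passed, their sum gives $F_v(\sigma^v)=0$. Hence

$$2\sum_{\tau\text{ of type (4) at }v}x_\tau+d_v(\sigma^v)\ge0.\tag{7}$$

If $\tau$ is the test (5) for $e$ and $i$, then

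$$2x_\tau+\sigma_{e,i}-\sigma_{e,i-1}\ge0.\tag{8}$$

The left sides depend on at most $D+1$ sites. When they are all added, the terms $\sigma_{e,i}$ cancel and $f$ remains.

Q.E.D.

Since $f$ takes odd integer values, it follows that $1\le f\le B$.

A real function $p$ of the letters at some sites has a Fourier expansion in characters with values $\pm1$. The *degree* of a character is the number of sites on which it depends. We write $p^{<k}$ and $p^{\ge k}$ for the parts of $p$ of the indicated degrees, and $\|p\|$ for the sum of the absolute values of its coefficients. This norm bounds $\max|p|$, and it does not increase when some letters are fixed. The *mean* of $p$ refers to the uniform distribution.

There are at most $2^B$ characters in all, at most $B^\ell$ of degree $\ell$, and at most $B$ of degree less than $D$. In particular,

$$\|p^{<D}\|\le Bw\qquad\text{if $p\ge0$ has mean $w$.}\tag{9}$$

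We next define linear functionals under which all the tests appear to be passed. A *state* $\Gamma$ consists of:

- a set $Q$ of fewer than $L$ vertices;
- a directed path from $o$ to the vertex in the first column and the first row that contain no vertex of $Q$;
- $D$ shares for each arc that meets $Q$, with sum $1$ if the arc is on the path and sum $0$ otherwise.

The vertices outside $Q$, and their sites, are *free*. In the *initial state*, $Q$ is empty and the path has no arcs.

For each layer $i$, define a distribution $\mu_i$ on the letters at the free sites outside layer $i$. An arc that meets $Q$ has the shares prescribed by $\Gamma$. Every other arc receives independent uniform shares, the same at both ends. Then, independently at each free vertex, the masks outside layer $i$ are chosen uniformly subject to those tests (4) that do not involve layer $i$. Such masks exist: choose the $z_{v,jk}$ with $j,k\ne i$ so as to pass the tests, and use $z_{v,ji}$ to make the sum at $(v,j)$ zero.

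Let $i'\ne i$. Given the shares, any masks outside layers $i,i'$ that pass the tests among themselves extend in exactly one way to layer $i'$. Indeed, (4) determines $z_{v,i'j}$ for $j\ne i,i'$, and the zero sum determines $z_{v,i'i}$. It follows that $\mu_i$ and $\mu_{i'}$ have the same marginal outside these two layers.

A character of degree less than $D$ misses some layer $i$. We let $\mathbb E_\Gamma$ of this character be its expectation under $\mu_i$, which does not depend on the choice of $i$. We extend $\mathbb E_\Gamma$ linearly to all functions of the free letters of degree less than $D$.

The functions in Section 2 will have low degree only approximately, and we introduce noise to absorb the errors. Independently for each free vertex $v$, let $\omega_v=*$ with probability $1-1/N$. Otherwise let $\omega_v$ be a uniform choice of letters at the sites of $v$. Let $y\triangleleft\omega$ result from $y$ by overwriting the letters at $v$ with $\omega_v$ whenever $\omega_v\ne*$. For any function $p$ of the free letters and any $0<\kappa\le1$, put

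$$\varphi_p(\omega)=\mathbb E_\Gamma\big[p^{<D}(y\triangleleft\omega)\big],\qquad
\Phi^\Gamma_\kappa(p)=\mathbb E_\omega\min\{\varphi_p(\omega),\ \kappa\varphi_p(\omega)\}.\tag{10}$$

Overwriting turns a character into plus or minus a character of no larger degree. Hence

$$|\varphi_p|\le\|p^{<D}\|.\tag{11}$$

We omit the superscript $\Gamma$ when it is clear. Part 4) of the next result plays the role of the protection lemmas used in rank bounds for lift-and-project methods [3].

**Lemma 3:**

1) $\Phi_\kappa$ is positively homogeneous. Also $\Phi_\kappa(p+p')\ge\Phi_\kappa(p)+\Phi_\kappa(p')$ and $|\Phi_\kappa(p)-\Phi_\kappa(p')|\le\|p-p'\|$.

2) If $p\ge0$ has mean $w$, then $\Phi_\kappa(p)\ge-Bw$.

3) If $p\ge0$ has mean $w$, $\Phi_\kappa(p)\le0$, and $0<\theta<\kappa$, then $\Phi_{\kappa-\theta}(p)\le-\theta w/(2B)$.

4) Let $J$ be a set of free vertices with $|Q\cup J|<L$. For every $p$ there are a state $\Gamma'$ with vertex set $Q\cup J$, and letters $y_J$ at the sites of $J$, such that

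$$\Phi_\kappa^{\Gamma'}\big(p(y_J,\cdot)\big)\le\Phi^\Gamma_\kappa(p)+\|p^{\ge D}\|.$$

**Proof:** The function $t\mapsto\min\{t,\kappa t\}$ is concave, positively homogeneous and $1$-Lipschitz, and $\varphi_p$ is linear in $p$. With (9) and (11), this gives 1) and 2).

3) If no $\omega_v$ equals $*$, then $\varphi_p(\omega)=p^{<D}(\omega)$. As $p^{<D}$ has mean $w$, we get $\max|\varphi_p|\ge w$. Next, $\varphi_p$ is a sum of functions of fewer than $D$ of the $\omega_v$. Its orthogonal decomposition is therefore

$$\varphi_p=\sum_{|H|<D}\ \sum_{H'\subseteq H}(-1)^{|H\setminus H'|}\,\mathbb E[\varphi_p\mid\omega_{H'}].$$

There are at most $(2N)^D$ terms. Every value of $\omega_v$ has probability at least $(4^{D^2}N)^{-1}$, so each term is at most $(4^{D^2}N)^D\,\mathbb E|\varphi_p|$ in absolute value. By (2), $\mathbb E|\varphi_p|\ge w/B$.

Let $e_+$ and $e_-$ be the expectations of the positive and negative parts of $\varphi_p$. The hypothesis says that $\kappa e_+\le e_-$. So $\Phi_{\kappa-\theta}(p)=(\kappa-\theta)e_+-e_-$ is at most $-\theta e_+$, and also at most $-(\theta/\kappa)e_-\le-\theta e_-$. Averaging these two bounds gives 3).

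4) By 1), we may suppose that $p=p^{<D}$. Extend the path along its last row to the first column that avoids $Q\cup J$, and then along that column to the first row that avoids $Q\cup J$. No new arc meets $Q$. The new path ends outside $J$, so its incidence vector has imbalance zero at every vertex of $J$.

For each arc that meets $J$ but not $Q$, choose $D$ shares uniformly, subject to the sum required by the new path. This gives a random state $\Gamma'$. At each $v\in J$, choose masks uniformly subject to all the tests (4). Let $Y_J$ denote the resulting letters at the sites of $J$.

Fix a layer $i$. The new shares outside layer $i$ are independent and uniform. Given all the shares, consider masks at $v\in J$ outside layer $i$ that pass the tests among themselves. The remaining tests determine the $z_{v,ij}$. By (3) and the vanishing of $F_v$, these have sum zero, so they are admissible. Thus the full solutions of (4) correspond bijectively to the solutions outside layer $i$; in particular, they exist.

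Consequently, if we choose $(\Gamma',Y_J)$ and then sample from the distribution $\mu_i$ of $\Gamma'$, we obtain outside layer $i$ the distribution $\mu_i$ of $\Gamma$. Hence

$$\mathbb E_\Gamma[g]=\mathbb E_{\Gamma',Y_J}\,\mathbb E_{\Gamma'}[g(Y_J,\cdot)]$$

for every $g$ of degree less than $D$. Apply this to $g(y)=p(y\triangleleft\omega)$. By concavity,

$$\Phi^\Gamma_\kappa(p)\ge\mathbb E_{\Gamma',Y_J,\omega_J}\ \Phi_\kappa^{\Gamma'}\big(p(Y_J\triangleleft\omega_J,\cdot)\big).$$

Some outcome is no larger than the average.

Q.E.D.

## Section 2. The Main Result

We pass from $f$ to a matrix by the pointer construction of Raz and McKenzie [18], which was applied to extended formulations in [16], following [4]. Put

$$G=B^{14},\qquad m=B^{64D+32},\qquad [m]=\{1,\dots,m\}.$$

A *pointer* $a$ gives each site $t$ a number $a(t)\in[m]$. A *table* $b$ gives each site $t$ a list of letters $b(t,1),\dots,b(t,m)$. The assignment $b\circ a$ has the letter $b(t,a(t))$ at $t$. We use the same notation for pointers defined on only some of the sites. Our matrix is

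$$S(a,b)=f(b\circ a)/B,\tag{12}$$

and its entries lie in $[0,1]$.

**Lemma 4:** $S$ is a slack matrix of a polytope $P_0\subseteq[0,1]^{n_0}$, with $n_0\le Bm^2$, that has an extended formulation of size at most $Bm^{D+1}$.

**Proof:** Take a variable $x_{\tau,\beta}\in[0,1]$ for each test $\tau$ and each pointer $\beta$ on its two sites. Take an auxiliary variable $\sigma_{e,i,\beta}$ for each $\sigma_{e,i}$ and each pointer $\beta$ on its $D$ sites. Impose each linear inequality (7), (8) once for every pointer on its sites, indexing its variables by the restrictions of that pointer. Let $P_0$ be the projection on the variables $x$. The stated counts follow from (2).

Every table $b$ gives a solution, in which $x_{\tau,\beta}=x_\tau(b\circ\beta)$ and $\sigma_{e,i,\beta}=\sigma_{e,i}(b\circ\beta)$. For a pointer $a$, add all the inequalities that are indexed by restrictions of $a$. As in Lemma 2, the result is $2\sum_\tau x_{\tau,a|\tau}\ge1$. After division by $B$, its slack at the point given by $b$ is $S(a,b)$.

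Q.E.D.

Now fix a splitting of $S$. For a set $U$ of leaves, let $S_U$ be the sum of their matrices, so that $0\le S_U\le1$.

A *position* consists of a set $U$ of leaves, a state $\Gamma$ with vertex set $Q$, letters $y_Q$ at the sites of $Q$, and a set $X$ of pointers that all agree on the sites of $Q$. The letters $y_Q$ need not agree with the shares in $\Gamma$. Let $h$ be the number of free sites. For $a\in X$, and with $b$ uniformly distributed, define functions of the free letters $y$ by

$$p_a(y)=\mathbb E\big[S_U(a,b)\mid b\circ a=(y_Q,y)\big],\qquad p=m^{-h}\sum_{a\in X}p_a.\tag{13}$$

Let $w_a$ and $w$ be their means. Put $\kappa_j=B^{-3}-jB^{-4}$, which is positive for $0\le j\le L$. For such $j$, the position has *order* $j$ if:

(i) $w\ge G^{|Q|-j}/B$;

(ii) for every set $J$ of free vertices and every pointer $\beta$ on the sites of $J$,
$$\sum_{a\in X,\ a\supseteq\beta}w_a\le(G^2m^{-D})^{|J|}\sum_{a\in X}w_a;$$

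(iii) $\Phi^\Gamma_{\kappa_j}(p)\le0$.

The next lemma converts low rank into low degree.

**Lemma 5:** Consider a position of order $j\le L$. Let $U'\subseteq U$ and $1\le k\le D$, and suppose that $S_{U'}$ has rank at most $m^{k-1/2}$. Define $p'_a$ by (13), with $U'$ in place of $U$. Then

$$m^{-h}\sum_{a\in X}\big\|(p'_a)^{\ge k}\big\|\le B^{-7}w.\tag{14}$$

**Proof:** Average $S_{U'}(a,b)$ over the lists at the sites of $Q$, subject to $b\circ a=y_Q$ on those sites. This gives a function $g_a$ of the lists at the free sites. It has values in $[0,1]$, and its mean $w'_a$ is that of $p'_a$, so $w'_a\le w_a$. The averaging operation is the same for all $a\in X$. Hence the $g_a$ span a space of dimension at most $m^{k-1/2}$.

Let $\chi=\prod_{t\in T}\chi_t$ be a character that depends on a set $T$ of exactly $\ell\ge1$ free sites. Define vectors $\gamma_a$, indexed by the pointers $\beta$ on $T$, by

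$$\gamma_a(\beta)=\mathbb E\big[g_a(b)\,\chi(b\circ\beta)\big].$$

The coefficient of $\chi$ in $p'_a$ is $\gamma_a(a|T)$.

We use the hypercontractive inequality [17, Theorem 9.21]: if $Z$ is a multilinear polynomial of degree at most $\ell$ in independent uniform signs, and $q\ge2$, then $(\mathbb E|Z|^q)^{1/q}\le(q-1)^{\ell/2}(\mathbb EZ^2)^{1/2}$.

Take $q=B^2$ and $Z=\sum_\beta\gamma_a(\beta)\chi(b\circ\beta)$. This is a multilinear polynomial in the independent signs $\chi_t(b(t,1)),\dots,\chi_t(b(t,m))$, $t\in T$. Writing $|\cdot|_2$ for the Euclidean norm, Hölder's inequality gives

$$|\gamma_a|_2^2=\mathbb E[g_aZ]\le(w'_a)^{1-1/q}B^{\ell}\,|\gamma_a|_2.$$

So $|\gamma_a|_2\le2B^\ell w_a$ if $w'_a\ge2^{-q}$. For the other $a$, we simply have $|\gamma_a(a|T)|\le w'_a<2^{-q}$.

Let $\Pi$ be the orthogonal projection on the span of the $\gamma_a$. Its trace is at most $m^{k-1/2}$, and $|\gamma_a(\beta)|\le|\gamma_a|_2\,\Pi_{\beta\beta}^{1/2}$. Choose $a\in X$ with probability proportional to $w_a$. Since $T$ meets at most $\ell$ vertices, (ii) shows that $a|T$ takes any given value with probability at most $(G^2/m)^\ell$. Thus $\Pi_{a|T,\,a|T}$ has expectation at most $m^{k-1/2}(G^2/m)^\ell$. By the Cauchy–Schwarz inequality,

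$$m^{-h}\sum_{a\in X}|\gamma_a(a|T)|\le2w\,m^{k/2-1/4}\big(BG/\sqrt m\big)^\ell+2^{-q}.$$

Summing over all characters of degree at least $k$, we bound the left side of (14) by

$$2w\,m^{k/2-1/4}\sum_{\ell\ge k}\big(B^{16}/\sqrt m\big)^\ell+2^{B-B^2}\le4B^{16D}m^{-1/4}w+2^{B-B^2}.$$

The first term on the right equals $4B^{-8}w$. The second is at most $B^{-8}w$, because $w\ge G^{-L}/B$ by (i).

Q.E.D.

**Theorem 6:** Every splitting of $S$ of width at most $m^{D-2/3}$ has more than $(3/2)^L$ leaves.

**Proof:** We construct positions of orders $0,1,\dots,L$, in which $|U|$ falls by a factor of at least $3/2$ at each step.

First, every position of order $j\le L$ has $|U|\ge2$. Otherwise $S_U$ has rank at most one, and Lemma 5 with $k=1$ gives $\|p-w\|\le B^{-7}w$. By (11), $\varphi_p$ is then positive everywhere, contrary to (iii).

For order $0$, take all leaves, all pointers, and the initial state. Then $p_a=p=f/B$, so (i) and (ii) hold. Since $D\ge3$, each test misses some layer $i$, and it is passed with probability one under $\mu_i$. Hence $\varphi_p(*,\dots,*)=-1/B$. This value of $\omega$ has probability $(1-1/N)^N\ge1/4$, and $\varphi_p\le B$ everywhere by (9) and (11). So $\Phi_{\kappa_0}(p)\le B^{-2}-1/(4B)\le0$.

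Now let a position of order $j<L$ be given. Write $\Phi$ for $\Phi^\Gamma_{\kappa_{j+1}}$. By (iii) and Lemma 3(3),

$$\Phi(p)\le-B^{-5}w/2\le-8B^{-6}w.\tag{15}$$

*The new set of leaves.* Descend from the root, always to a child with the larger number of leaves from $U$, until this number is at most $2|U|/3$. It is then greater than $|U|/3$. The node reached divides $U$ into the leaves below it and the rest, and each part has at most $2|U|/3$ members. By (15) and Lemma 3(1), one of the parts, $U'$, gives functions $p'_a$ and $p'$ in (13) with

$$\Phi(p')\le-4B^{-6}w.\tag{16}$$

The set $U'$ has arisen from $j+1$ such divisions. It therefore consists of the leaves of one subtree, less those of at most $j+1$ disjoint smaller subtrees. So $S_{U'}$ has rank at most $(L+1)m^{D-2/3}\le m^{D-1/2}$, and (14) holds with $k=D$.

*The new set of pointers.* Let $w'_a$ be the mean of $p'_a$. For $Y\subseteq X$, put $p'_Y=m^{-h}\sum_{a\in Y}p'_a$, and let $W(Y)$ be its mean. Discard the pointers with $\|(p'_a)^{\ge D}\|>w'_a$. By (14), their total weight $W$ is at most $B^{-7}w$. By (9), each remaining pointer satisfies

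$$\max p'_a\le2Bw'_a.\tag{17}$$

We divide the remaining pointers by the density-restoring procedure of [10]. Let $Y$ be the set of those not yet placed in a part. While $W(Y)>B^{-7}w$, choose an inclusion-maximal set $J$ of free vertices, possibly empty, such that some pointer $\beta$ on its sites satisfies

$$W(\{a\in Y\mid a\supseteq\beta\})\ge(Gm^{-D})^{|J|}\,W(Y).\tag{18}$$

Remove the set on the left as a new part.

The discarded pointers and those left at the end have total weight at most $2B^{-7}w$. By (16) and Lemma 3(1), (2), the sum of $\Phi(p'_{X'})$ over the parts $X'$ is at most $-2B^{-6}w$. By (14), the sum of $\|(p'_{X'})^{\ge D}\|$ is at most $B^{-6}w$. The weights of the parts sum to at most $w$. Hence some part $X'$ satisfies

$$\Phi(p'_{X'})+\|(p'_{X'})^{\ge D}\|\le-B^{-6}W(X').\tag{19}$$

Let $J$ be the set chosen for this part. Put $\bar p=m^{D|J|}p'_{X'}$, with mean $\bar w$. The pointers of $X'$ agree on the sites of $Q\cup J$, so $\bar p\le1$. By (18) and (i),

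$$1\ge\bar w\ge G^{|J|}B^{-7}w\ge G^{|Q\cup J|-j}B^{-8}.\tag{20}$$

As $G=B^{14}$, this forces $|Q\cup J|\le j<L$.

*The new state.* Apply Lemma 3(4) to $\bar p$, obtaining $\Gamma'$ and $y_J$. The new position consists of $U'$, $\Gamma'$, $(y_Q,y_J)$ and $X'$. Its functions (13) are $p^*_a=p'_a(y_J,\cdot)$ and $p^*=\bar p(y_J,\cdot)$. Call their means $w^*_a$ and $w^*$. By (19),

$$\Phi^{\Gamma'}_{\kappa_{j+1}}(p^*)\le-B^{-6}\bar w,$$

which gives (iii). Lemma 3(2) then gives $w^*\ge B^{-7}\bar w$. With (20), we get $w^*\ge G^{|Q\cup J|-j-1}/B$, which is (i).

For (ii), let $\beta'$ be a pointer on the sites of a non-empty set $J'$ of vertices outside $Q\cup J$. We use in turn (17), the maximality of $J$, and $w^*\ge B^{-7}\bar w$:

$$
\sum_{a\in X',\,a\supseteq\beta'}w^*_a\ \le\ 2B\sum_{a\in X',\,a\supseteq\beta'}w'_a\ \le\ 2B(Gm^{-D})^{|J'|}\sum_{a\in X'}w'_a\ \le\ 2B^8(Gm^{-D})^{|J'|}\sum_{a\in X'}w^*_a.
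$$

Since $2B^8\le G$, this gives (ii). So the new position has order $j+1$.

After $L$ steps at least two leaves remain, and the theorem follows.

Q.E.D.

We can now answer the question with which we began.

**Theorem 7:** Let $1\le c<c'$. There is $\delta>0$ such that, for all sufficiently large $n$, some polytope $P\subseteq[0,1]^n$ has the following properties.

1) $P$ has an extended formulation of size at most $n^{c'}$.

2) Every proposition that describes $P$ with at most $n^c$ auxiliary variables has length at least $2^{n^\delta}$.

3) Every extended formulation of $P$ of treewidth at most $n^c$ has size at least $2^{n^\delta}$.

**Proof:** Fix $D$ with $D-1\ge3c$ and $(D+2)/(D-1)<c'/c$. Given $n$, take the least $L$ for which $m^{D-1}\ge n^c$. Since $m$ is a fixed power of $L$, we have $m^{D-1}=(1+o(1))n^c$, and $L$ is at least a fixed positive power of $n$. Also $n\ge(1-o(1))m^3\ge n_0$.

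Put $P=P_0\times[0,1]^{n-n_0}$, with $P_0$ as in Lemma 4. This polytope has an extended formulation of size at most $Bm^{D+1}+2n\le m^{D+2}\le n^{c'}$, and $S$ is one of its slack matrices.

By Theorem 1, a proposition as in 2) of length $s$, or a formulation as in 3) of size $s$, gives a splitting of $S$ with at most $2s$ leaves. Its width is at most $n+n^c+2\le m^{D-2/3}$. Theorem 6 then gives $2s>(3/2)^L$.

Q.E.D.

**Remark 1:** With $c=1$, we obtain polytopes with extended formulations of size $n^{1+\varepsilon}$ and no short proposition in their own variables. For general $c$, the restriction on auxiliary variables is nearly the weakest possible: the formulation in 1) is itself a short proposition with $O(n^{c'})$ auxiliary variables, and $c'$ may be arbitrarily close to $c$. We have made no attempt to optimize $\delta$.

**Remark 2:** Theorem 7 concerns formulas, and says nothing about descriptions in which a subformula is named once and reused. Also, we do not claim that $P$ has integer vertices. We do not know whether the same gap occurs for zero-one polytopes.

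The gap also occurs for a standard relaxation. Let $BQ_k$ be the Boolean quadric polytope, the convex hull of the vectors $(\xi_i\xi_j)_{i\le j}$ with $\xi\in\{0,1\}^k$. Consider the linear functionals $\Lambda$ on the functions of degree at most eight on $\{0,1\}^k$ such that $\Lambda(1)=1$, and $\Lambda(g)\ge0$ whenever $g\ge0$ depends on at most eight variables. The vectors $(\Lambda(\xi_i\xi_j))_{i\le j}$ form a Sherali–Adams relaxation $SA_k$ of $BQ_k$. It has an extended formulation of size $O(k^8)$.

**Corollary 8:** There is $\delta>0$ such that, for all sufficiently large $k$, every proposition $\mathcal A$ without auxiliary variables for which $BQ_k\subseteq\mathrm{cp}(\mathcal A)\subseteq SA_k$ has length at least $2^{k^\delta}$.

**Proof:** Take $D=3$ and the largest $L$ with $Bm\le k$. Then $k\le2Bm$, so $k^2+1\le m^{7/3}$. By Theorems 1 and 6, it suffices to show that $S$ is a slack matrix of $\mathrm{cp}(\mathcal A)$.

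Number the letters available for a table entry $0,\dots,R$, where $R\le63$. Give the entry Boolean variables $\xi_1,\dots,\xi_R$, and encode the letter $\lambda$ by setting exactly the first $\lambda$ of them to $1$. At most $Bm$ variables are used in all, and we set the others to $0$. Each table thus gives a point of $BQ_k$.

With $\xi_0=1$ and $\xi_{R+1}=0$, put $I_\lambda=\xi_\lambda-\xi_{\lambda+1}$. These polynomials sum identically to $1$, and on encodings they are the indicators of the letters. Fix a pointer $a$. To a function $g$ of assignments, associate the polynomial $\tilde g=\sum_yg(y)\prod_tI_{y(t)}$, where the factor for the site $t$ uses the variables of the entry $(t,a(t))$. The map $g\mapsto\tilde g$ is linear, and sites on which $g$ does not depend drop out. So $\tilde f$ is quadratic by (6). By Lemma 2, it is also a non-negative combination of products of at most four factors $I_\lambda$.

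At Boolean points such a product is at least $-1$. It is negative only if $\xi_{\lambda+1}(1-\xi_\lambda)=1$ for one of its factors. Adding these quadratic terms to the product therefore gives a non-negative function of at most eight variables. Doing so for every product turns $\tilde f$ into a quadratic polynomial whose non-negativity is a valid linear inequality for $SA_k$. The added terms vanish on encodings, so the slack of this inequality at the point given by $b$ is $f(b\circ a)=B\,S(a,b)$.

Q.E.D.
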